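# The Effective-Dimension Noise Rate Is Optimal for Every Heavy-Tailed Noise Shape of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose gradient noise has a finite $p$-th moment, $p\in(1,2]$, and let $q=p/(p-1)$. For nonsmooth convex problems, Liu (2026) showed that the noise term in the expected error of Clipped SGD is $\sigma_{\mathfrak s}(d_{\rm eff}/T)^{1/q}$. Here $\sigma_{\mathfrak s}$ bounds the directional moments and $d_{\rm eff}$ is a generalized effective dimension. We ask whether a finer description of the moments permits a smaller term.

Our main result is a lower bound for *every* reference noise $\zeta$. Suppose the algorithm is told that the $p$-th moment of every seminorm of the noise is at most that of an unknown rotation of $\zeta$. Then Liu's term, truncated at the Lipschitz constant, is still unavoidable. The same holds if $\zeta$ is known up to a linear distortion of one percent.

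If $\zeta$ is known exactly, we obtain the term $\sigma_\star T^{-1/q}$, where $\sigma_\star$ is a Schatten $q$-norm. This is sharp when the directional moments are invariant under sign changes in some orthonormal basis. For all other $\zeta$ and large $T$, it is sharp up to $O_p(\sqrt{\log 2d_{\rm eff}})$. For $p<2$ and high accuracy, an unknown orientation can cost a factor $d^{2/p-1}$ in sample complexity, and no more. The lower and upper bounds also cover strongly convex problems.

## 1 Introduction

Heavy-tailed gradient noise $\xi$ is commonly modeled by $\mathbb E\|\xi\|^p\le\sigma_{\mathfrak l}^p$ with $p\in(1,2]$. Under this condition, the best possible noise term for nonsmooth convex optimization is $\sigma_{\mathfrak l}T^{-1/q}$, where $q=p/(p-1)$ (Nemirovski and Yudin, 1983; Vural et al., 2022).

Liu (2026) went below this bound by recording a second number: a bound $\sigma_{\mathfrak s}^p$ on $\mathbb E|\langle v,\xi\rangle|^p$ over unit vectors $v$. With $d_{\rm eff}=\sigma_{\mathfrak l}^2/\sigma_{\mathfrak s}^2$, Clipped SGD attains $\sigma_{\mathfrak s}(d_{\rm eff}/T)^{1/q}$ in expectation, and Liu proved a matching lower bound.

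That lower bound rests on one particular family of distributions, as did the bound it replaced. A third number might exclude this family and give another improvement. We study the limit of such refinements, in which the algorithm is given the $p$-th moment in every direction. We call this information the *shape* of the noise.

**Unknown orientation.** If the shape is given only up to a rotation, then $\sigma_{\mathfrak s}$ and $\sigma_{\mathfrak l}$ are the only features of it that affect the noise term (Theorem 1). This holds for every shape, dimension and horizon, in expectation and with high probability. In particular, the orientation cannot be learned in time to be useful, even when $T\gg d$. Knowing the shape up to a fixed small linear distortion does not help either (Theorem 2).

**Known orientation.** If the shape is given exactly, the rate can improve polynomially. We give an algorithm whose noise term is a Schatten $q$-norm of the shape (Theorem 3). It is optimal for sign-invariant shapes, and optimal up to a logarithmic factor for all shapes when $T$ is large (Theorem 4).

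For example, let $p<2$ and assume $(\mathbb E|\langle v,\xi\rangle|^p)^{2/p}\le v^\top\Sigma v$ for all $v$. With unit initial distance and sufficiently small $\varepsilon$, the number of oracle calls needed for expected error $\varepsilon$ is as follows, up to constants depending on $p$.

| Given to the algorithm | Minimax number of calls |
|---|---|
| $\Sigma$ | $\mathrm{Tr}(\Sigma^{q/2})\,\varepsilon^{-q}$ |
| only the eigenvalues of $\Sigma$ | $\mathrm{Tr}(\Sigma)\,\Vert\Sigma\Vert^{q/2-1}\,\varepsilon^{-q}$ |

The two coefficients coincide at $p=2$. We also exhibit a shape on which coordinate-wise truncation beats every rotation-equivariant method by a factor of order $d^{2/p-1}/\log d$, for $p<2$ and small $\varepsilon$ (Corollary 2).

### 1.1 Related Work

**Directional moments.** Cherapanamjeri et al. (2022) found the optimal rate for mean estimation when all directions share one moment bound. Das et al. (2024) analyzed Clipped SGD under a covariance bound, which is the case $p=2$. Liu (2026) introduced the two-parameter model, and H. Zhang et al. (2026) determined its optimal high-probability noise term. The lower bounds in these works choose the noise from the whole class. Theorem 1 reaches the same orders after an arbitrary shape has been prescribed.

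**Coordinate-wise clipping.** J. Zhang et al. (2020) compared upper bounds for global and coordinate-wise clipping. Corollary 2 gives a separation from all rotation-equivariant algorithms.

**Lower bounds from invariance.** Averaging over a random rotation is a known argument for sparse learning problems (Ng, 2004; Warmuth et al., 2024). Chen and Cherapanamjeri (2023) proved barriers for affine-equivariant mean estimation with finite covariance. In our setting the geometry of the loss is Euclidean and known, and only the geometry of the noise is hidden.

**Tools.** Our changes of measure and the duality in Lemma 2 follow standard ideas on summing operators, where the Schatten exponent $q$ also arises (Diestel et al., 1995). The dual vectors in Lemma 6 are those behind the negative second moment identity of Tao and Vu (2010). Centering at a sample before truncating appears in Cherapanamjeri et al. (2022). Thresholds that grow with past observations appear in Cutkosky (2019).

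## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_a$ for the $\ell_a$ norm, and $\|\cdot\|_{S_a}$ for the Schatten norm. For a random vector, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The orthogonal projection onto $H$ is $P_H$, and $\odot$ is the entrywise product. Put $\kappa=\sqrt{\pi/2}$, and define $\nu\in(2,\infty]$ by
$$\frac1\nu=\frac1p-\frac12=\frac12-\frac1q .$$
Hidden constants are absolute unless stated otherwise.

We minimize $F=f+r$ over a closed convex set $\mathbb X\subseteq\mathbb R^d$. Algorithms may be randomized, and they know $\mathbb X$, $r$, $p$, the number $T$ of oracle calls, and the constants below.

**Assumption 1.** The functions $f,r:\mathbb R^d\to\mathbb R$ are convex, and $r$ is $\mu$-strongly convex on $\mathbb X$ with $\mu\ge0$. The subgradients of $f$ satisfy $\|\nabla f(x)\|\le G$ on $\mathbb X$. A minimizer $x_\star$ exists, with value $F_\star$. If $\mu=0$, a given point $x_1\in\mathbb X$ satisfies $\|x_1-x_\star\|\le D$.

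To treat both cases together, let
$$\mathcal E(\varepsilon)=D\varepsilon\quad\text{if }\mu=0,\qquad \mathcal E(\varepsilon)=\varepsilon^2/\mu\quad\text{if }\mu>0 .$$

A *shape* is any random vector $\zeta$ with $0<\|\zeta\|_{L_p}<\infty$. Its *profile* is $N(v)=\|\langle v,\zeta\rangle\|_{L_p}$. We use two orders:

- $\xi\preceq\zeta$ means $\|\langle v,\xi\rangle\|_{L_p}\le N(v)$ for all $v$.
- $\xi\trianglelefteq\zeta$ means $\|h(\xi)\|_{L_p}\le\|h(\zeta)\|_{L_p}$ for all seminorms $h$.

The second implies the first.

**Assumption 2.** A query at $x$ returns a fresh sample $g$ with $\mathbb Eg=\nabla f(x)$ and $g-\nabla f(x)\preceq\zeta$. The law of the noise may depend on $x$.

The parameters of a shape are
$$\sigma_{\mathfrak s}=\max_{\|v\|=1}N(v),\qquad \sigma_{\mathfrak l}=\|\zeta\|_{L_p},\qquad d_{\rm eff}=\frac{\sigma_{\mathfrak l}^2}{\sigma_{\mathfrak s}^2},\qquad \sigma_{\rm eff}=\sigma_{\mathfrak s}d_{\rm eff}^{1/q},$$
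$$\sigma_\star=\inf\{\|A\|_{S_q}:\ A\text{ positive definite},\ N(v)\le\|Av\|\ \text{for all }v\}.$$

**Remark 1.** By Lemma 1, noise with $\xi\preceq U\zeta$ for an orthogonal $U$ satisfies Liu's assumption with the same $\sigma_{\mathfrak s}$ and $\sigma_{\mathfrak l}$. For $\mu=0$, Liu (2026, Theorem 3) then gives expected error
$$O\big(\mathcal E(d_{\rm eff}G/T+G/\sqrt T+\sigma_{\rm eff}T^{-1/q})\big).$$

**Remark 2.** A scaled Gaussian has the ellipsoidal profile $N(v)=\|\Sigma^{1/2}v\|$. For it, $\sigma_{\mathfrak s}^2=\|\Sigma\|$, $\sigma_{\mathfrak l}^2\asymp\mathrm{Tr}\,\Sigma$, and $\sigma_\star^q=\mathrm{Tr}(\Sigma^{q/2})$.

**Proposition 1.** Every shape satisfies
$$\sigma_\star\le3\sigma_{\rm eff},\qquad \sigma_{\mathfrak l}\le\kappa d^{1/\nu}\sigma_\star,\qquad \sigma_{\rm eff}^q\le\kappa^2d^{2/p-1}\sigma_\star^q .$$

## 3 Lower Bounds for Every Shape

In this section the algorithm knows the law of $\zeta$. The hard instances have $\mathbb X=\mathbb R^d$, $x_1=0$ and $r=\frac\mu2\|\cdot\|^2$. Their noise $\xi$ has a law that does not depend on the query.

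### 3.1 Unknown Orientation

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix any $d$, $p\in(1,2]$, shape $\zeta$, $T\ge1$ and $\delta\in(0,\frac1{10}]$, and put
$$w_T=\frac{\sigma_{\mathfrak l}}{\sqrt T}+\sigma_{\mathfrak s}\Big(\frac{d_{\rm eff}+\ln(1/\delta)}T\Big)^{1/q}.$$
For every algorithm there are an orthogonal matrix $U$ and an instance satisfying Assumption 1, with centered noise $\xi\trianglelefteq U\zeta$, on which the output $\hat x$ obeys
$$\Pr\big[F(\hat x)-F_\star\ge c\,\mathcal E(\min\{G,w_T\})\big]>\delta .$$

Taking $\delta=\frac1{10}$ gives expected error $\Omega(\mathcal E(\min\{G,\sigma_{\rm eff}T^{-1/q}\}))$. This matches the noise term in Remark 1.

With probability $1-\delta$, H. Zhang et al. (2026, Theorem 2.2) attain error $O_p(\mathcal E(w_T+G/\sqrt T+G\ln(3/\delta)/T))$. Theorem 1 therefore determines the minimax quantile for every shape of unknown orientation, provided that $G/\sqrt T+G\ln(3/\delta)/T\lesssim w_T\le G$.

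**Remark 3.** Consider any rotation-invariant assumption made of upper bounds on $p$-th moments of seminorms. If it admits $\zeta$, it admits every $\xi\trianglelefteq U\zeta$. So no assumption of this kind can improve the noise term below that of any shape it admits.

Call an algorithm *rotation-equivariant* if rotating an instance rotates the law of its output. With scalar hyperparameters, this includes SGD, Clipped SGD, normalized SGD, their momentum versions, and full-matrix AdaGrad. Rotating the hard instance by $U^\top$ gives the following.

**Corollary 1.** For a rotation-equivariant algorithm, Theorem 1 holds with $U=I$.

### 3.2 Approximately Known Shape

**Theorem 2.** Fix any shape $\zeta$, $T\ge1$ and $\theta\in(0,1]$. For every algorithm there are a matrix $M$ with $\|M-I\|\le\theta$ and an instance satisfying Assumption 1, with centered noise $\xi\trianglelefteq M\zeta$, such that
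$$\mathbb E[F(\hat x)-F_\star]=\Omega\Big(\mathcal E\big(\min\{G,\ \theta\sigma_{\mathfrak l}T^{-1/2}+\theta\sigma_{\rm eff}T^{-1/q}\}\big)\Big).$$

## 4 Faster Rates with a Known Orientation

**Algorithm 1 (Centered Truncated SGD).** Let $n=\lfloor T/2\rfloor$. For $t=1,\dots,n$:

1. Draw two independent stochastic gradients $g_t,g_t'$ at $x_t$, and let $c_t$ be the shorter one.
2. Set $z_t=\frac12(g_t+g_t')-c_t$ and $\tilde g_t=c_t+\Psi_t(z_t)$.
3. Set $x_{t+1}=\arg\min_{x\in\mathbb X}\ r(x)+\langle\tilde g_t,x\rangle+\|x-x_t\|^2/(2\eta_t)$.

The stepsizes, initialization and averaged output are specified in Lemma 7. The truncation maps $\Psi_t$ are given below.

### 4.1 Known Shape

Choose a positive definite $A$ with $N(v)\le\|Av\|$ and $\|A\|_{S_q}\le2\sigma_\star$. Rescale the problem so that $\|A\|_{S_q}=1$. For $z\neq0$, let $\ell(z)$ be the smallest integer power of two that is at least
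$$\lambda(z)=\big(\|A^{q/2-1}z\|^p/n\big)^{1/q},$$
and put $\ell(0)=0$. *Spectral truncation* $\Psi(z)$ projects $z$ onto the eigenspaces of $A$ with eigenvalues greater than $\ell(z)$. Thus a large sample is kept only in the directions where the noise is known to be large.

**Theorem 3.** Under Assumptions 1 and 2, for any $T\ge2$, Algorithm 1 with spectral truncation has expected error
$$O\Big(\mathcal E\Big(\frac{G+\sigma_{\mathfrak l}}{\sqrt T}+\frac{\sigma_\star}{T^{1/q}}\Big)\Big).$$

For $T\ge d$, Proposition 1 shows that the $\sigma_{\mathfrak l}$ term is absorbed by the last term.

Call a profile *sign-invariant* if, in some orthonormal basis, it is unchanged when any coordinates of $v$ change sign. Every ellipsoidal profile is sign-invariant, and hence so is every profile when $p=2$.

**Theorem 4.** For every algorithm, even one that knows $\zeta$, there is an instance satisfying Assumptions 1 and 2 whose expected error is as follows.

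1. If the profile is sign-invariant and $T\ge1$, it is $\Omega(\mathcal E(\min\{G,\sigma_\star T^{-1/q}\}))$.
2. If $p<2$, $T\ge d$ and $G\ge4\sigma_{\mathfrak s}(d/T)^{1/q}$, then for any profile it is $\Omega_p(\mathcal E(\sigma_\star T^{-1/q}/\sqrt{\log 2d_{\rm eff}}))$.

### 4.2 Known Axes

Let $\sigma_i=N(\mathbf e_i)$ for the standard basis vectors $\mathbf e_i$, and let $S\ge\|\sigma\|_2$. *Coordinate truncation* starts with thresholds $\tau_{1,i}=Sn^{1/p}/\sqrt d$. It sets coordinate $i$ of $z_t$ to zero if $|z_{t,i}|>\tau_{t,i}$, and in that case doubles the threshold. It does not need the individual $\sigma_i$.

**Theorem 5.** Under Assumptions 1 and 2, for any $T\ge2$, Algorithm 1 with coordinate truncation has expected error
$$O\Big(\mathcal E\Big(\frac{G+\sigma_{\mathfrak l}}{\sqrt T}+S\Big(\frac{\log2d}T\Big)^{1/q}\Big)\Big).$$

**Corollary 2.** Let $p<2$, $\mu=0$ and $G=D=1$. Put $\sigma=(1,d^{-1/2},\dots,d^{-1/2})$ and $\zeta=d^{1/p}\sigma_i\mathbf e_i$ with $i$ uniform. For $\varepsilon\le\varepsilon_0(d,p)$, the number of calls needed for expected error $\varepsilon$ is:

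- $O_p(\varepsilon^{-q})$ if $\zeta$ is known;
- $O_p(\varepsilon^{-q}\log2d)$ if $\zeta$ is known up to a permutation of the coordinates;
- $\Omega_p(\varepsilon^{-q}d^{2/p-1})$ if $\zeta$ is known up to a rotation, or up to a distortion with $\|M-I\|\le0.01$, or if the algorithm is rotation-equivariant.

No shape has a larger gap in order between known and unknown orientation. Indeed, $\sigma_{\rm eff}\le\kappa d^{(2/p-1)/q}\sigma_\flat$ for the quantity $\sigma_\flat$ in Appendix D.2, and the lower bound proved there is $\Omega_p(\mathcal E(\sigma_\flat T^{-1/q}))$.

## 5 Proof Sketch and New Insights

We sketch Theorem 1 for $T\ge d_{\rm eff}$. Let $u$ be a direction with the largest moment.

**A spike and a mask.** The hard oracle is nonzero on only about $k$ of the $T$ calls, where $k$ is a small multiple of $d_{\rm eff}$. On those calls it returns a multiple of
$$\sigma_{\mathfrak s}u\pm W .$$
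The mask $W$ is built from $\zeta$ and has length about $\sigma_{\mathfrak l}$. The mean is of order $\sigma_{\mathfrak s}(k/T)^{1/q}$. An algorithm that knows $u$ can read off the spike. But averaging $k$ masks leaves a vector of length $\sigma_{\mathfrak l}/\sqrt k$, which is much longer than the spike.

**Only the span matters.** After a random rotation, the samples reveal nothing about the component of $u$ orthogonal to their span. It suffices to show that $u$ is far from that span.

**Masks that cannot cancel.** This is the difficulty for a general shape. If $\zeta$ is discrete, two masks can coincide, and a linear combination of two samples then exposes $u$ exactly. Adding Gaussian noise large enough to prevent this may violate the moment constraints.

We instead take $W=\sum_l4^{-l}Z_l$, where the $Z_l$ are independent normalized copies of $\zeta$. The series costs only a factor $4/3$ in every seminorm. For $W$ to be very close to a low-dimensional subspace, many $Z_l$ in succession must be close to such subspaces. This gives a uniform bound on the inverse squared distance from $W$ to the span of the other masks.

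## 6 Conclusion and Future Work

Liu's noise term cannot be improved by further $p$-th moment information unless that information locates the noise accurately. With an exactly known shape, the improvement can be polynomial in the dimension. Two questions remain.

**General known shapes.** We do not know whether the logarithm in Theorem 4(2) is necessary.

**Other kinds of structure.** The hard noise in Theorem 1 depends on $T$, is not symmetric in general, and can have dependent coordinates. Our lower bounds do not cover assumptions of symmetry or independence.

## Appendix A. Properties of Noise Shapes

The first lemma is the Gaussian averaging argument of Cherapanamjeri et al. (2022, Lemma 4.1).

**Lemma 1.** If $\xi\preceq\zeta$, then $\|B\xi\|_{L_p}\le\|B\zeta\|_{L_p}$ for every matrix $B$. If $N(v)\le\|Av\|$ for all $v$, then $\|B\zeta\|_{L_p}\le\kappa\|AB^\top\|_{S_2}$.

*Proof.* For a standard Gaussian vector $\gamma$, Fubini's theorem gives
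$$\mathbb E\|B\zeta\|^p=\mathbb E\,N(B^\top\gamma)^p/\mathbb E|\gamma_1|^p .$$
The same identity for $\xi$ proves the first claim. For the second, use $\mathbb E\|AB^\top\gamma\|^p\le\|AB^\top\|_{S_2}^p$ and $\|\gamma_1\|_{L_p}\ge1/\kappa$. ∎

**Lemma 2.** Let $\Lambda$ be the maximum of $\|B\zeta\|_{L_p}$ over positive semidefinite $B$ with $\|B\|_{S_\nu}\le1$. Then $\sigma_\star\le\Lambda$. For a sign-invariant profile, the maximum is attained at a matrix that is diagonal in the corresponding basis.

*Proof.* On positive semidefinite matrices, define $\Phi(C)=(\mathbb E(\zeta^\top C\zeta)^{p/2})^{2/p}$. This function is continuous, and it is concave by the reverse Minkowski inequality. By definition, $\Phi(C)\le\Lambda^2\|C\|_{S_{\nu/2}}$.

Let $\Sigma$ and $C$ range over positive semidefinite matrices with $\|\Sigma\|_{S_{q/2}}\le\Lambda^2$ and $\mathrm{Tr}\,C=1$. The exponents $q/2$ and $\nu/2$ are conjugate, so the minimax theorem gives
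$$\max_\Sigma\min_C\,[\mathrm{Tr}(\Sigma C)-\Phi(C)]=\min_C\,[\Lambda^2\|C\|_{S_{\nu/2}}-\Phi(C)]\ge0 .$$
Taking $C=vv^\top$ shows that the maximizer satisfies $N(v)^2\le v^\top\Sigma v$. Use $A=(\Sigma+\epsilon I)^{1/2}$ and let $\epsilon\to0$.

By Lemma 1, $\Phi$ depends only on the profile. In the sign-invariant case, $\Phi$ is therefore unchanged when $C$ is conjugated by a diagonal sign matrix. Averaging over these conjugations makes $C$ diagonal. It does not decrease $\Phi(C)$ or increase $\|C\|_{S_{\nu/2}}$. ∎

*Proof of Proposition 1.* If $p=2$, then $\Lambda\le\sigma_{\mathfrak l}=\sigma_{\rm eff}$. Otherwise, split a feasible $B$ at the eigenvalue $t=d_{\rm eff}^{-1/\nu}$. The part above $t$ has squared Frobenius norm at most $t^{2-\nu}$. Lemma 1 with $A=\sigma_{\mathfrak s}I$ gives
$$\|B\zeta\|_{L_p}\le\kappa\sigma_{\mathfrak s}t^{1-\nu/2}+t\sigma_{\mathfrak l}=(\kappa+1)\sigma_{\rm eff}.$$
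This proves the first claim.

Any $A$ in the definition of $\sigma_\star$ satisfies $\sigma_{\mathfrak s}\le\|A\|_{S_q}$ and $\sigma_{\mathfrak l}\le\kappa\|A\|_{S_2}\le\kappa d^{1/\nu}\|A\|_{S_q}$. The other claims follow, because $\sigma_{\rm eff}^q=\sigma_{\mathfrak s}^{q-2}\sigma_{\mathfrak l}^2$ and $2/\nu=2/p-1$. ∎

**Lemma 3.**

1. If $u$ is a unit vector with $N(u)=\sigma_{\mathfrak s}$, then $h(\sigma_{\mathfrak s}u)\le\|h(\zeta)\|_{L_p}$ for every seminorm $h$.
2. If $P$ is an orthogonal projection with $\|P\zeta\|_{L_p}>0$, there is $Z\trianglelefteq\zeta$ with $\|PZ\|=\|P\zeta\|_{L_p}$ almost surely.

*Proof.* For (1), let $\varphi=\mathrm{sgn}\langle u,\zeta\rangle\,|\langle u,\zeta\rangle/\sigma_{\mathfrak s}|^{p-1}$ and $y=\mathbb E[\varphi\zeta]$. Since $\|\varphi\|_{L_q}=1$, Hölder's inequality gives $h(y)\le\|h(\zeta)\|_{L_p}$ for every seminorm $h$. In particular $\|y\|\le\sigma_{\mathfrak s}$. As $\langle u,y\rangle=\sigma_{\mathfrak s}$, we have $y=\sigma_{\mathfrak s}u$.

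For (2), put $\lambda=\|P\zeta\|_{L_p}$. Let $Z$ have the law of $\lambda\zeta/\|P\zeta\|$ under the density $\|P\zeta\|^p/\lambda^p$. Then $\mathbb Eh(Z)^p=\mathbb E[h(\zeta)^p;\,P\zeta\ne0]$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Reduction to Mean Estimation

**Lemma 4.** Let $\mathbb V$ be a subspace and $0<\Delta\le G/3$. Let $X_1,\dots,X_T$ be i.i.d. with mean $m$, where $\|m\|\le G/3$ and $\|P_{\mathbb V}m\|\le\Delta$. There is an instance on $\mathbb X=\mathbb V$ with $x_1=0$, $r=\frac\mu2\|\cdot\|^2$ and noise $X_t-m$ with the following property. Every algorithm yields an estimator $\hat m(X_1,\dots,X_T)$, not depending on the law of the samples, such that
$$F(\hat x)-F_\star\ge\tfrac12\,\mathcal E(\Delta)\,\|\hat m-P_{\mathbb V}m\|^2/\Delta^2 .$$

*Proof.* If $\mu>0$, take $f(x)=\langle m,x\rangle$ and answer the $t$-th query with $X_t$. Then $F(\hat x)-F_\star=\|\mu\hat x+P_{\mathbb V}m\|^2/(2\mu)$, so take $\hat m=-\mu\hat x$.

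If $\mu=0$, let $\phi(x)=\frac\Delta{2D}\|x\|^2$ for $\|x\|\le2D$, and $\phi(x)=2\Delta(\|x\|-D)$ otherwise. Take $f=\langle m,\cdot\rangle+\phi$ and answer with $X_t+\nabla\phi(x)$. This $f$ is convex and $G$-Lipschitz, and its minimizer on $\mathbb V$ is $x_\star=-DP_{\mathbb V}m/\Delta$.

Let $y$ be the projection of $\hat x$ onto the ball of radius $2D$. Outside that ball, $f$ increases along rays in $\mathbb V$. Hence
$$F(\hat x)-F_\star\ge F(y)-F_\star=\tfrac\Delta{2D}\|y-x_\star\|^2 .$$
Take $\hat m=-\Delta y/D$. ∎

Multiplying the samples by a number in $(0,1]$ preserves both orders on the noise. When $\mathbb V=\mathbb R^d$, we may therefore always replace $\Delta$ by $\min\{\Delta,G/3\}$.

### B.2 The Mask

Let $Z_0,Z_1,\dots$ be independent copies of the vector in Lemma 3(2) with $P=I$, so that $\|Z_l\|=\sigma_{\mathfrak l}$. Put $W=\sum_{l\ge0}4^{-l}Z_l$. By Minkowski's inequality, $W\trianglelefteq\frac43\zeta$.

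**Lemma 5.** If $H$ is a fixed subspace with $\dim H+1\le2^{-12}d_{\rm eff}$, then $\mathbb E\,\mathrm{dist}(W,H)^{-2}\le32/\sigma_{\mathfrak l}^2$.

*Proof.* Rescale so that $\sigma_{\mathfrak l}=1$. For any subspace $H'$ of dimension at most $2^{-12}d_{\rm eff}$, Markov's inequality and Lemma 1 give
$$\Pr[\mathrm{dist}(Z_l,H')\le\tfrac35]=\Pr[\|P_{H'}Z_l\|\ge\tfrac45]\le\tfrac54\kappa\sigma_{\mathfrak s}\sqrt{\dim H'}\le\tfrac{5\kappa}{256}<\tfrac1{32}.$$

Let $W_{<l}=\sum_{i<l}4^{-i}Z_i$. Suppose $\mathrm{dist}(W,H)\le4^{-j}$ for some $j\ge1$. The terms of $W$ after index $l$ have total norm at most $4^{-l}/3$. So for each $0\le l<j$,
$$\mathrm{dist}(Z_l,\ H+\mathbb RW_{<l})\le4^{l-j}+\tfrac13\le\tfrac7{12}<\tfrac35 .$$
Given $Z_0,\dots,Z_{l-1}$, this event has probability at most $1/32$. Hence $\Pr[\mathrm{dist}(W,H)\le4^{-j}]\le32^{-j}$, and
$$\mathbb E\,\mathrm{dist}(W,H)^{-2}\le\sum_{j\ge0}16^{j+1}32^{-j}=32 .\qquad∎$$

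### B.3 The Hard Distribution

Take $u$ from Lemma 3(1), and let $W'=W-\langle u,W\rangle u$. For every seminorm $h$,
$$\|h(W')\|_{L_p}\le\|h(W)\|_{L_p}+\tfrac43\sigma_{\mathfrak s}h(u)\le\tfrac83\|h(\zeta)\|_{L_p}.$$
Set
$$k=2^{-16}d_{\rm eff},\qquad \rho=\min\{1,k/T\},\qquad \alpha=\sigma_{\mathfrak s}\sqrt{k/(\rho T)} .$$
Let $J$ be Bernoulli$(\rho)$ and let $s$ be a uniform sign, with $J,s,W$ independent. Define
$$X=\tfrac15\rho^{-1/p}J\,(\alpha u+sW').$$
Its mean is $\Delta u$, where
$$\Delta=\tfrac15\sigma_{\mathfrak s}\max\{(k/T)^{1/q},(k/T)^{1/2}\}\ge\tfrac1{1280}\max\{\sigma_{\rm eff}T^{-1/q},\ \sigma_{\mathfrak l}T^{-1/2}\}.\tag{1}$$

Its noise is $\frac15\rho^{-1/p}((J-\rho)\alpha u+JsW')$. If $\rho=1$, the first summand vanishes. Otherwise $\alpha=\sigma_{\mathfrak s}$ and $\|J-\rho\|_{L_p}\le2\rho^{1/p}$. Since $\frac15(2+\frac83)<1$, in both cases
$$X-\Delta u\trianglelefteq\zeta .\tag{2}$$

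**Lemma 6.** Let $X_1,\dots,X_T$ be independent copies of $X$, and let $U$ be an independent Haar orthogonal matrix. Any randomized estimator $\hat u$ based on $(X_t,UX_t)_{t\le T}$ satisfies $\Pr[\|\hat u-Uu\|\ge\frac12]\ge\frac38$.

*Proof.* Let $L$ be the span of the $X_t$, and let $\mathcal I=\{t:J_t=1\}$. By Markov's inequality, $|\mathcal I|\le8\rho T$ with probability at least $7/8$. Condition on a set $\mathcal I$ of such a size. If it is empty, then $P_Lu=0$.

Otherwise, for $t\in\mathcal I$ let $H_t$ be the span of $u$ and the $W_{t'}$ with $t'\in\mathcal I\setminus\{t\}$. It is independent of $W_t$, and
$$\dim H_t+1\le2|\mathcal I|\le16k=2^{-12}d_{\rm eff}.$$
By Lemma 5, the vector $y_t=P_{H_t^\perp}W_t/\|P_{H_t^\perp}W_t\|^2$ is defined almost surely and has $\mathbb E\|y_t\|^2\le32/\sigma_{\mathfrak l}^2$. It satisfies $\langle y_t,u\rangle=0$ and $\langle y_t,W'_{t'}\rangle=\mathbf 1[t=t']$ for $t'\in\mathcal I$.

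Put $y=\alpha\sum_{t\in\mathcal I}s_ty_t$. For $t\in\mathcal I$,
$$\langle u-y,\ \alpha u+s_tW_t'\rangle=\alpha-\alpha=0 .$$
Thus $u-y\perp L$, and $\|P_Lu\|\le\|y\|$. The signs are independent of the $y_t$, so the cross terms in $\mathbb E\|y\|^2$ vanish. Averaging over $\mathcal I$,
$$\mathbb E\big[\|P_Lu\|^2;\ |\mathcal I|\le8\rho T\big]\le32\alpha^2\rho T/\sigma_{\mathfrak l}^2=2^{-11}.$$
Therefore $\Pr[\|P_Lu\|>\frac12]\le\frac18+2^{-9}<\frac14$.

Now let $U'=U(2P_L-I)$. Given the $X_t$, the matrix $U'$ is also Haar, and $U'X_t=UX_t$ for all $t$. Hence $\|\hat u-Uu\|$ and $\|\hat u-U'u\|$ have the same law. With probability at least $3/4$,
$$\|Uu-U'u\|=2\|u-P_Lu\|\ge1,$$
and then one of the two errors is at least $1/2$. ∎

### B.4 Completing the Proofs

*Proof of Theorem 1.* The samples $UX_t$ have mean $\Delta Uu$. By (2), their noise is $\trianglelefteq U\zeta$. Lemmas 4 and 6 give error at least $\frac18\mathcal E(\min\{\Delta,G/3\})$ with probability at least $3/8$ when $U$ is random. The same then holds for some fixed $U$. By (1), this covers the terms of $w_T$ that do not involve $\delta$.

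For the remaining term we use a standard two-point argument with $U=I$. Let $b=\ln\frac1{3\delta}\ge\frac12\ln\frac1\delta$, and let $J$ be Bernoulli$(\rho)$ with $\rho=1-e^{-b/T}$. For a hidden uniform sign $\omega$, put
$$X=\omega J\,(2\rho(1-\rho))^{-1/p}\sigma_{\mathfrak s}u .$$
We have $\mathbb E|J-\rho|^p\le2\rho(1-\rho)$, so the noise is $\trianglelefteq\zeta$ by Lemma 3(1). Since $1/p\ge1/q$, the mean has norm
$$\Delta'\ge\tfrac12\sigma_{\mathfrak s}\big(\rho/(1-\rho)\big)^{1/q}\ge\tfrac12\sigma_{\mathfrak s}(b/T)^{1/q}.$$

With probability $3\delta$, all samples vanish and reveal nothing about $\omega$. Any estimator thus errs by at least $\Delta'$ with probability at least $3\delta/2$. Apply Lemma 4 and fix $\omega$.

Finally, $w_T=O(\max\{\Delta,\Delta'\})$, so one of the two constructions proves the theorem. ∎

*Proof of Theorem 2.* With $X_t$ as in Lemma 6 and $M=I+\theta U$, use the samples $MX_t-\Delta u$. Their mean is $\theta\Delta Uu$. Their noise is $M(X_t-\Delta u)\trianglelefteq M\zeta$, by (2). They are functions of $(X_t,UX_t)$, so Lemmas 4 and 6 and inequality (1) apply. ∎

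## Appendix C. Proofs of the Upper Bounds

Let $\mathbb E_{t-1}$ denote expectation given the past, and put $b_t=\mathbb E_{t-1}[z_t-\Psi_t(z_t)]$. Since $\frac12(g_t+g_t')$ is unbiased,
$$\nabla f(x_t)-\mathbb E_{t-1}\tilde g_t=b_t .$$
Also, $z_t=\pm\frac12(g_t-g_t')$, so $z_t\preceq\zeta$ given the past.

**Lemma 7.** Suppose $\mathbb E\|\Psi_t(z_t)\|^2\le n\varepsilon^2$ for all $t$, and $\sum_t\mathbb E\|b_t\|^2\le n\varepsilon^2$. Put $R=2G+\sigma_{\mathfrak l}+\sqrt n\,\varepsilon$, and run Algorithm 1 as follows.

- If $\mu=0$, intersect $\mathbb X$ with the ball of radius $D$ around $x_1$. Use $\eta_t=D/(R\sqrt n)$ and average the $x_{t+1}$ uniformly.
- If $\mu>0$, start at $x_1=\arg\min_{\mathbb X}r$. Use $\eta_t=4/(\mu t)$ and average the $x_{t+1}$ with weights proportional to $t+3$.

Then the expected error is $O(\mathcal E(R/\sqrt n))$.

*Proof.* We have $\|c_t\|^2\le\|g_t\|\|g_t'\|$, so $\mathbb E\|c_t\|^2\le(G+\sigma_{\mathfrak l})^2$. Hence $\mathbb E(G+\|\tilde g_t\|)^2\le R^2$.

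The proximal objective is $(\mu+1/\eta_t)$-strongly convex. Also,
$$f(x_{t+1})-f(x_\star)\le G\|x_{t+1}-x_t\|+\langle\nabla f(x_t),x_t-x_\star\rangle .$$
Write $a_t=\mathbb E\|x_t-x_\star\|^2$. These two facts and Young's inequality give
$$\mathbb E F(x_{t+1})-F_\star\le\frac{a_t}{2\eta_t}-\Big(\frac1{2\eta_t}+\frac\mu2\Big)a_{t+1}+\mathbb E\langle b_t,x_t-x_\star\rangle+\frac{\eta_tR^2}2 .\tag{3}$$

If $\mu=0$, then $\|x_t-x_\star\|\le2D$. Averaging (3) gives error at most $DR/\sqrt n+2D\varepsilon$.

If $\mu>0$, strong convexity of $r$ and of $F$ gives $\mu\|x_1-x_\star\|^2\le f(x_1)-f(x_\star)$. Hence $a_1\le G^2/\mu^2$. Bound the bias term in (3) by $\mathbb E\|b_t\|^2/\mu+\mu a_t/4$, and multiply by $t+3$. The distance terms become
$$\tfrac\mu8\big[(t+2)(t+3)a_t-(t+3)(t+4)a_{t+1}\big],$$
which telescope. The weights sum to at least $n^2/2$, so the error is at most
$$\frac{3G^2}{\mu n^2}+\frac{16R^2}{\mu n}+\frac{8\varepsilon^2}\mu .\qquad∎$$

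*Proof of Theorem 3.* We verify Lemma 7 with $\varepsilon=4n^{-1/q}$, conditionally on the past. Let $z\preceq\zeta$ and $Y=\|A^{q/2-1}z\|$. By Lemma 1, $\|Y\|_{L_p}\le\kappa\|A^{q/2}\|_{S_2}=\kappa$.

Every retained eigenvalue exceeds $\lambda(z)$. So for $z\neq0$,
$$\|\Psi(z)\|^2\le\lambda(z)^{2-q}Y^2=n^{1-2/q}Y^p .$$
Taking expectations gives $\mathbb E\|\Psi(z)\|^2\le n\varepsilon^2$.

For the bias, fix a unit vector $v$. Let $Q_j$ project onto the eigenspaces of $A$ with eigenvalues at most $2^j$. Let $B$ be the positive semidefinite matrix with
$$B^2=\sum_{j\in\mathbb Z}4^{-j}Q_jvv^\top Q_j .$$
If $\ell(z)=2^j$, then $z-\Psi(z)=Q_jz$. Hence $|\langle v,z-\Psi(z)\rangle|\le\ell(z)\|Bz\|$.

In an eigenbasis of $A$, with eigenvalues $a_i$,
$$\|AB\|_{S_2}^2=\sum_iv_i^2a_i^2\sum_{j:\,2^j\ge a_i}4^{-j}\le\tfrac43 .$$
Lemma 1 gives $\|Bz\|_{L_p}\le\kappa\sqrt{4/3}$. Moreover, $\|\ell(z)\|_{L_q}\le2(\mathbb EY^p/n)^{1/q}\le2\kappa n^{-1/q}$. By Hölder's inequality, the bias in direction $v$ is at most $2\kappa^2\sqrt{4/3}\,n^{-1/q}\le\varepsilon$. Undoing the rescaling multiplies $\varepsilon$ by at most $2\sigma_\star$. ∎

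*Proof of Theorem 5.* Put $\beta_i=S/\sqrt d+2\sigma_i$, so that $\|\beta\|_2\le3S$. The thresholds are nondecreasing, and $\tau_{n+1,i}\le\tau_{1,i}+2\max_t|z_{t,i}|$. Since $\mathbb E\max_t|z_{t,i}|\le n^{1/p}\sigma_i$, we get $\mathbb E\tau_{n+1,i}\le n^{1/p}\beta_i$. By Jensen's inequality,
$$\mathbb E\|\Psi_t(z_t)\|^2\le\sum_i\sigma_i^p\,\mathbb E\tau_{t,i}^{2-p}\le9S^2n^{1-2/q}.$$

Let $\rho_{t,i}$ be the conditional probability that coordinate $i$ is truncated at step $t$. Each truncation doubles the threshold, so
$$\sum_t\mathbb E\rho_{t,i}=\mathbb E\log_2(\tau_{n+1,i}/\tau_{1,i})\le\log_2(1+2\sqrt d)=:\ell_d .$$
Hölder's inequality gives $|b_{t,i}|\le\sigma_i\rho_{t,i}^{1/q}$. Since $2/q\le1$, concavity gives $\frac1n\sum_t\mathbb E\|b_t\|^2\le S^2(\ell_d/n)^{2/q}$. Apply Lemma 7 with $\varepsilon=3S(\ell_d/n)^{1/q}$. ∎

*Proof of Corollary 2.* Here $N(v)=\|\sigma\odot v\|_p$ and $\|\sigma\|_2\le\sqrt2$. By Hölder's inequality,
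$$N(v)\le\|\sigma\|_2^{2/\nu}\,\|\sigma^{2/q}\odot v\|_2 ,$$
with the power taken entrywise. So $\sigma_\star\le\sqrt2$. Theorem 5 applies to every permutation of the coordinates with $S=\sqrt2$. For small $\varepsilon$, the $T^{-1/2}$ terms in Theorems 3 and 5 are negligible, because $q>2$.

On the other hand, $\sigma_{\mathfrak s}\ge1$ and $\sigma_{\mathfrak l}=\|\sigma\|_p\ge d^{1/p-1/2}$. Thus $\sigma_{\rm eff}^q\ge d^{2/p-1}$. Apply Theorems 1 and 2 and Corollary 1. ∎

## Appendix D. Proof of Theorem 4

### D.1 Sign-Invariant Profiles

Work in the given basis, and let $B=\mathrm{diag}(b)$ attain $\Lambda$ in Lemma 2. Put $y_i=b_i|\zeta_i|/\|B\zeta\|$, with $y=0$ if $B\zeta=0$. Define $a\in\mathbb R_+^d$ by
$$a_i^p=\mathbb E\big[|\zeta_i|^py_i^{2-p}\big],$$
with the convention $0^0=1$. Since $\|y\|\le1$, Hölder's inequality gives $\|a\odot v\|_p\le\|v\odot\zeta\|_{L_p}$, with equality at $v=b$. Therefore
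$$\sigma_\star\le\Lambda=\|a\odot b\|_p\le\|a\|_2 .$$

Khintchine's inequality states that $\|x\|\le\sqrt2\,\mathbb E|\sum_is_ix_i|$ for independent uniform signs $s_i$ (Szarek, 1976). Combined with sign invariance, it yields $\|a\odot v\|_p\le\sqrt2N(v)$.

We now use independent rare coordinates, as in Liu (2026). For hidden uniform signs $\omega_i$, let a sample have coordinates $\frac13T^{1/p}a_i\omega_iJ_i$, where the $J_i$ are independent Bernoulli$(1/(2T))$ variables.

Independent centered variables satisfy $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ (von Bahr and Esseen, 1965). Also $\mathbb E|J_i-\mathbb EJ_i|^p\le1/T$. So the noise satisfies
$$\|\langle v,\xi\rangle\|_{L_p}\le\tfrac23\|a\odot v\|_p\le N(v).$$

The mean $m$ has coordinates $\omega_ia_iT^{-1/q}/6$ and norm $\Delta=\|a\|_2T^{-1/q}/6$. With probability at least $1/2$, coordinate $i$ vanishes in all samples, and then $\omega_i$ is uniform given the data. Hence $\mathbb E\|\hat m-m\|^2\ge\Delta^2/2$ for every estimator. Lemma 4 proves part (1). ∎

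### D.2 General Profiles

Define
$$\sigma_\flat=\max_P\ \|P\zeta\|_{L_p}/(\mathrm{rank}\,P)^{1/\nu},$$
where $P$ ranges over nonzero orthogonal projections. Taking ranks $1$ and $d$ gives $\sigma_{\mathfrak s}\le\sigma_\flat$ and $\sigma_{\mathfrak l}\le d^{1/\nu}\sigma_\flat$. Hence $\sigma_{\rm eff}^q\le d^{2/p-1}\sigma_\flat^q$, as used after Corollary 2.

**Comparison with $\sigma_\star$.** Let $B$ be feasible in Lemma 2, and put $j_0=\lceil\log_22d_{\rm eff}\rceil$. For $1\le j\le j_0$, let $P_j$ project onto the eigenspaces of $B$ with eigenvalues in $(2^{-j},2^{1-j}]$. Let $k_j$ be its rank, so that $\sum_jk_j2^{-j\nu}\le1$.

The remaining eigenvalues contribute at most $2^{-j_0}\sigma_{\mathfrak l}\le\sigma_\flat$. Since the $\ell_2$ norm is at most the $\ell_p$ norm, Hölder's inequality gives
$$\|B\zeta\|_{L_p}\le\sigma_\flat+2\sigma_\flat\Big(\sum_{j\le j_0}(2^{-j}k_j^{1/\nu})^p\Big)^{1/p}\le(1+2\sqrt{j_0})\,\sigma_\flat .$$
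It thus suffices to prove expected error $\Omega_p(\mathcal E(\sigma_\flat T^{-1/q}))$.

**Choosing a subspace.** Let $P$ attain $\sigma_\flat$, with rank $k$, and put $\lambda=\|P\zeta\|_{L_p}=\sigma_\flat k^{1/\nu}$. Take $Z$ from Lemma 3(2), and set $K=2^{\nu/p}$.

The matrix $\mathbb E[PZZ^\top P]/\lambda^2$ has trace one. Let $Q$ project onto its eigenspaces with eigenvalues greater than $K/k$. Then $\mathrm{rank}\,Q\le k/K$, and so
$$\mathbb E\|QZ\|^2\le\lambda^{2-p}\,\mathbb E\|QZ\|^p\le\lambda^{2-p}\sigma_\flat^p(k/K)^{p/\nu}=\lambda^2/2 .$$
Let $\mathbb V$ be the range of $P-Q$. Put $Y=P_{\mathbb V}Z/\lambda$ and $\beta=\sqrt{K/k}$. Then $\|Y\|\le1$, $\mathbb E\|Y\|^2\ge\frac12$ and $\|\mathbb EYY^\top\|\le\beta^2$.

**The samples.** Let the hidden parameter $\omega$ be standard Gaussian on $\mathbb V$, and put $\rho=k/(100KT)\le1$. Draw $Z$ and an independent $J\sim$ Bernoulli$(\rho)$. Then draw a sign $s$ with conditional mean $\sin\langle\omega,Y\rangle$. The sample is
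$$X=\tfrac12\rho^{-1/p}JsZ .$$
Given $\omega$, we have $X\trianglelefteq\frac12\zeta$, so the centered noise is $\trianglelefteq\zeta$.

The mean satisfies $\|m\|\le\frac12\rho^{1/q}\sigma_{\mathfrak s}\le G/3$. Moreover,
$$P_{\mathbb V}m=\tfrac12\rho^{1/q}\lambda\,\psi(\omega),\qquad \psi(\omega)=\mathbb E_Y[Y\sin\langle\omega,Y\rangle],\qquad \|\psi(\omega)\|\le\beta .$$
So $\|P_{\mathbb V}m\|\le\Delta$, where
$$\Delta=\tfrac12\rho^{1/q}\lambda\beta=\tfrac12\,2^{1/p}\,100^{-1/q}\,\sigma_\flat T^{-1/q}.$$
Lemma 1 gives $\sigma_\flat\le\kappa\sigma_{\mathfrak s}k^{1/q}$. Hence $\Delta\le\kappa\sigma_{\mathfrak s}(d/T)^{1/q}\le G/3$.

**The estimation error.** Gaussian integration by parts gives
$$\mathbb E\langle\omega,\psi(\omega)\rangle=\mathbb E\big[\|Y\|^2e^{-\|Y\|^2/2}\big]\ge\tfrac12e^{-1/2}>0.3 .$$

The variables $(J_t,Z_t)$ are independent of $\omega$. Given them, each nonzero sample carries one sign. So the mutual information between $\omega$ and the data is at most $\rho T\ln2$. A law with mean $x$ has KL divergence at least $\|x\|^2/2$ from the standard Gaussian. Therefore
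$$\mathbb E\big\|\mathbb E[\omega\mid\text{data}]\big\|\le\sqrt{2\rho T}.$$

Let $\hat\psi$ be any estimator of $\psi(\omega)$. By projecting, we may assume $\hat\psi\in\mathbb V$ and $\|\hat\psi\|\le\beta$. Then $\mathbb E\langle\omega,\hat\psi\rangle\le\beta\sqrt{2\rho T}<0.15$. Since $\mathbb E\|\omega\|^2\le k$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat\psi-\psi(\omega)\|^2\ge\frac1{49k}=\frac{\beta^2}{49K}.$$
By Lemma 4, the expected error is at least $\mathcal E(\Delta)/(98K)$ for some $\omega$. As $K$ depends only on $p$, this proves part (2). ∎
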